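# The Optimal Tail-Dependence Error of Marginal Tail-Adaptive Spline Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal tail-adaptive flows control the tail of each marginal through a base distribution with independent coordinates. Their authors left open what this independence costs for the pairwise tail dependence coefficients. We determine the cost for neural spline flows with identity tails. With $D$ heavy-tailed marginals and $D$ independent Student-$t$ base coordinates, the best entrywise error on the worst target is of order exactly $(\log D/D)^{1/3}$ for large $D$. One linear layer attains this order, and no depth, width or choice of degrees of freedom improves it. More generally, consider models whose extremes are caused by a single large latent variable. For $\varepsilon$ below an absolute constant, we prove that
$$\Theta\bigl(\min\{D^2,\ \varepsilon^{-3}\log(1+D\varepsilon^2)\}\bigr)$$
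heavy-tailed latent variables are necessary and sufficient to match every tail dependence matrix within $\varepsilon$. The same expression is the optimal alphabet size for preserving the total variation distances among $D$ distributions up to additive error $\varepsilon$.

## 1. Introduction

A model for floods or financial losses has to describe how large each variable can become, and also which variables become large together. Heavy-tailed normalizing flows have concentrated on the first task. Jaini et al. (2020) introduced a Student-$t$ base distribution. Liang et al. (2022) and Laszkiewicz et al. (2022) gave each base coordinate its own degree of freedom. The latter work designed the *marginal tail-adaptive flow* (mTAF) to keep light marginals light and heavy marginals heavy, and implemented it with neural spline layers.

Laszkiewicz et al. list the second task among the limitations of their method. They single out the pairwise tail dependence coefficients $\lambda_{ij}$ and suggest replacing their independent, or *mean-field*, base by a copula. We ask how far mTAF can be pushed without that replacement. Counting parameters does not settle this: there are $\binom D2$ coefficients, and one linear layer already has $D^2$ entries.

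**Contributions.** First, we reduce the question to a geometric problem on the probability simplex (Proposition 3.2). The reduction covers what we call single-jump models, which include the heavy-tailed outputs of all spline flows with identity tails and a mean-field Student and Gaussian base. Second, we solve the geometric problem up to absolute constants, for every dimension and every error below an absolute constant (Theorem 3.4). This is our main result. Third, we deduce that the optimal worst-case error of these flows is $\Theta((\log D/D)^{1/3})$ for large $D$ (Corollary 3.5). Lastly, we show that the restriction on the layers matters. With one additional Gaussian coordinate and an input-dependent scale, the error can be made arbitrarily small (Proposition 3.6).

**Notational Conventions.** Bold letters denote the latent and output random variables. We write $[m]=\{1,\dots,m\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The set of probability vectors on $[m]$ is $\Delta_m$, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix. Outside Section A.1, implied constants are absolute unless a subscript says otherwise.

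## 2. Background

We recall what is known about tail dependence matrices, about the extremes of flows, and about dimension reduction in $\ell_1$.

### 2.1 Tail Dependence

**Definition 2.1 (Tail Dependence Matrix).** Let $\mathbf x\in\mathbb R^D$ have continuous marginal CDFs $F_i$. Its tail dependence matrix $\Lambda_{\mathbf x}$ has entries
$$\lambda_{ij}=\lim_{p\downarrow0}\frac1p\,\mathbb P\bigl(\mathbf x_i>F_i^{-1}(1-p),\ \mathbf x_j>F_j^{-1}(1-p)\bigr),$$
provided that these limits exist. We denote the set of all such matrices by $\mathcal T_D$.

**Theorem 2.2 (Embrechts et al., 2016; see also Janßen et al., 2023).** *A matrix $\Lambda$ with unit diagonal belongs to $\mathcal T_D$ if and only if there are weights $w_S\ge0$, indexed by the nonempty sets $S\subseteq[D]$, such that*
$$\lambda_{ij}=\sum_{S\ni i,j}w_S\qquad\text{for all }i,j. \tag{1}$$

Equivalently, $\lambda_{ij}$ is the measure of $A_i\cap A_j$ for some sets $A_1,\dots,A_D$ of measure one in a common measure space.

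### 2.2 Normalizing Flows

A flow generates $\mathbf x=T(\mathbf z)$ with an invertible map $T$. Throughout, the coordinates of $\mathbf z$ are independent, and $\mathbf z_k\sim t_{\nu_k}$ with $\nu_k\in(0,\infty]$. The value $\nu_k=\infty$ stands for a standard Gaussian. The other coordinates are the *heavy latents*.

A *spline flow* is a finite composition of invertible affine maps of $\mathbb R^D$ and spline layers (Durkan et al., 2019). A spline layer maps an interval $[-b,b]$ onto itself in each coordinate, and it leaves values outside the interval unchanged. Its conditioner networks are arbitrary. Such a layer moves every point by a bounded amount, so every spline flow satisfies
$$\sup_z\|T(z)-Wz\|<\infty\quad\text{for some invertible matrix }W. \tag{2}$$
The spline versions of mTAF and of its relaxation gTAF are of this form. An mTAF has one heavy latent per heavy marginal.

**Finitely many Extremal Directions.** Lafon et al. (2023) showed that a ReLU network with i.i.d. heavy-tailed inputs has an angular measure with finitely many atoms. Linear and max-linear factor models share this property; see Boulin and Bücher (2025) for their estimation and Gissibl et al. (2018) for max-linear tail dependence matrices. Such models become dense as the number of factors grows (Fougères et al., 2013). Cooley and Thibaud (2019) use them to match a different pairwise summary, which is bilinear in the factor loadings. These results do not determine how many factors are needed to approximate the coefficients $\lambda_{ij}$.

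### 2.3 Dimension Reduction in $\ell_1$

The numbers $1-\lambda_{ij}$ form an $\ell_1$ semimetric (Janßen et al., 2023), which ties our question to metric embeddings. Exact embeddings of $D$ points of $\ell_1$ need dimension $\Theta(D^2)$ in the worst case (Ball, 1990). For multiplicative distortion $1+\varepsilon$, dimension $O(D/\varepsilon^2)$ suffices (Newman and Rabinovich, 2013), and $D^{1-O(1/\log(1/\varepsilon))}$ can be necessary (Andoni et al., 2011; Regev, 2013).

A flow has a budget of order $D$. The upper bounds above exceed this budget, and the lower bound for approximate embeddings stays below it. They therefore give no rate for flows in either direction. Additive error has been studied in Euclidean space by Alon and Klartag (2017), where the dependence on $1/\varepsilon$ is quadratic. We know of no earlier sharp additive bound for total variation.

## 3. Learning the Tail Dependence with a Mean-Field Base

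Section 3.1 identifies the matrices that our models produce. Section 3.2 states the main theorem, and Section 3.3 applies it to flows. Section 3.4 describes a layer that avoids the lower bound.

### 3.1 Single-Jump Models

**Definition 3.1 (Single-Jump Model).** Let $\mathbf z$ have $m$ heavy latents and any finite number of Gaussian ones. Let $\mathbf x\in\mathbb R^D$ be a function of $\mathbf z$ with continuous marginal CDFs. We call $\mathbf x$ a single-jump model if, for each $i$, there are a set $K_i$ of latent indices and a continuous, positively $1$-homogeneous function $h_i$ on $\mathbb R^{K_i}$ such that:

1. For every $\eta>0$ there is a $C_\eta$ with $|\mathbf x_i-h_i(\mathbf z_{K_i})|\le\eta\|\mathbf z_{K_i}\|_\infty+C_\eta$.
2. The index $\alpha_i=\min_{k\in K_i}\nu_k$ is finite, and $h_i(e_k)\vee h_i(-e_k)>0$ for some $k\in K_i$ with $\nu_k=\alpha_i$.

*The heavy-tailed outputs of every spline flow form a single-jump model.* Indeed, let $h_i$ be given by row $i$ of $W$ in (2), and let $K_i$ be its support. If $K_i$ contained only Gaussian latents, the output would be light-tailed.

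The definition also covers flows that additionally contain additive or residual layers built from finite ReLU networks, provided that every output has an upper tail of order $s^{-\min_k\nu_k}$. Such a flow differs from a Lipschitz homogeneous map by a bounded function. Condition 1 thus holds with $K_i$ equal to all latents, and Condition 2 follows from (4) below.

For $a=(a_1,\dots,a_D)\in\Delta_m^D$, define the *overlap matrix* by
$$\Lambda(a)_{ij}=\sum_{k=1}^m a_{ik}\wedge a_{jk}=1-\tfrac12\|a_i-a_j\|_1 .$$
We call the indices $k$ *columns*. The next result is a version of the classical single-big-jump principle, and we prove it in Section A.1.

**Proposition 3.2 (Overlap Formula).** *A single-jump model with $m$ heavy latents satisfies $\Lambda_{\mathbf x}=\Lambda(a)$ for some $a\in\Delta_{2m}^D$. Suppose in addition that the model is linear, all heavy latents are $t_\nu$, and their coefficients $W_{ik}$ are nonnegative. Then one may take $a\in\Delta_m^D$ with $a_{ik}=W_{ik}^\nu/\sum_lW_{il}^\nu$.*

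In particular, every $\Lambda\in\mathcal T_D$ belongs to a target with $t_\nu$ marginals and a positive continuous density. To construct one, take $\sum_{S\ni i}w_S^{1/\nu}\mathbf z_S$ with i.i.d. $\mathbf z_S\sim t_\nu$, add independent Gaussian noise, and apply increasing transformations to the marginals.

**Example 3.3 (Exact Matching fails for $D=9$).** Split $[9]$ into groups of four and five. Let $\lambda_{ij}=1/5$ across the groups, and let $\lambda_{ij}=0$ for distinct members of one group. This has the form (1), with weight $1/5$ on each cross pair and on each singleton of the larger group. A column of an exact overlap representation is positive on at most one member of each group. The $20$ cross pairs thus need $20$ columns, while nine heavy latents provide at most $18$.

This example relies on exact zeros. Approximation requires different arguments.

### 3.2 The Optimal Number of Heavy Latents

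Let $N(D,\varepsilon)$ be the least $m$ such that every $\Lambda\in\mathcal T_D$ has an $a\in\Delta_m^D$ with $\|\Lambda-\Lambda(a)\|_{\max}\le\varepsilon$.

**Theorem 3.4 (Sharp Trade-off).** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $D\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,\Psi\le N(D,\varepsilon)\le C\,\Psi,\qquad \Psi=\min\Bigl\{D^2,\ \frac{\log(1+D\varepsilon^2)}{\varepsilon^3}\Bigr\}. \tag{3}$$

By Proposition 3.2, linear models with $N(D,\varepsilon)$ heavy latents reach error $\varepsilon$ on every target. On some target, every single-jump model needs at least half as many. There are three regimes.

| Error | Order of the number of heavy latents |
|---|---|
| $\varepsilon\le D^{-1}$ | $D^2$ |
| $D^{-1}\le\varepsilon\le D^{-1/2}$ | $D/\varepsilon$ |
| $D^{-1/2}\le\varepsilon\le\varepsilon_0$ | $\varepsilon^{-3}\log(1+D\varepsilon^2)$ |

The theorem can also be read without reference to extremes. The regions under the graphs of $D$ probability densities have measure one, and the measure of each pairwise intersection is one minus the total variation distance. Conversely, the indicator of a set of measure one is a density. Hence $N(D,\varepsilon)$ is the smallest alphabet size on which the total variation distances among any $D$ distributions can be reproduced within $\varepsilon$.

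The lower bound is proved in Section A.2. For a parameter $b$, we construct a block of only $O(4^b/\varepsilon)$ marginals that forces one vector $a_i$ to spread over $\Omega(b/\varepsilon^2)$ columns. We then take up to about $1/\varepsilon$ tail-independent copies of the block. The spread vectors must be nearly disjoint, so the required number of columns grows in proportion to the number of copies. The difficulty is to keep the errors from adding up over the many constraints within a block. Probabilistically checkable proofs resolve it.

The upper bound is proved in Section A.3. We round the weights in (1) until each marginal meets few sets, apart from a small exceptional family. We then let the non-exceptional sets share columns at random.

### 3.3 The Optimal Error of Spline Flows

**Corollary 3.5 (Optimal Error).** *There are absolute constants $c',C',D_0>0$ such that the following holds for all $D\ge D_0$ and $0<\nu<\infty$.*

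1. *For every $\Lambda\in\mathcal T_D$ there is an invertible linear flow $\mathbf x$ with i.i.d. $t_\nu$ base, whose marginal tails are asymptotically equal to those of $t_\nu$, such that*
$$\|\Lambda-\Lambda_{\mathbf x}\|_{\max}\le C'(\log D/D)^{1/3}.$$
2. *There is a target with $t_\nu$ marginals, a positive continuous density and tail dependence matrix $\Lambda$ such that*
$$\|\Lambda-\Lambda_{\mathbf x}\|_{\max}\ge c'(\log D/D)^{1/3}$$
*for every single-jump model $\mathbf x$ with at most $D$ heavy latents. This includes every $D$-dimensional spline flow with heavy-tailed marginals.*

*Proof.* Put $\varepsilon=A(\log D/D)^{1/3}$. If $A$ is a large constant and $D$ is large, then (3) gives $N(D,\varepsilon)\le D$. Take a corresponding $a\in\Delta_D^D$ and set $W=(a_{ik}^{1/\nu})+\tau I$. This matrix is invertible for all small $\tau>0$. By Proposition 3.2, the tail dependence matrix of $W\mathbf z$ tends to $\Lambda(a)$ as $\tau\downarrow0$. Rescaling the rows so that $\sum_kW_{ik}^\nu=1$ matches the marginal tails, by (4).

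For $A\le1$ and $D\ge3$, concavity gives $\log(1+D\varepsilon^2)\ge A^2\log(1+D^{1/3})$. Hence $\Psi\ge\min\{D^2,D/(3A)\}$. For a small constant $A$ and large $D$, we obtain $N(D,\varepsilon)>2D$. Proposition 3.2 and the remark after it prove the second claim. ∎

### 3.4 Input-Dependent Scales

An affine autoregressive layer can make the direction of a jump depend on another latent, which Definition 3.1 excludes. The following observation transfers the radius-and-angle idea of Lafon et al. (2023) to mTAF.

**Proposition 3.6.** *Let $\Lambda\in\mathcal T_D$ and $\varepsilon>0$. Take a base with one Gaussian coordinate $\mathbf z_0$ and $D$ i.i.d. $t_\nu$ coordinates. A linear layer, followed by one affine autoregressive layer with scales bounded above and away from zero, can produce $D$ heavy-tailed outputs with $\|\Lambda-\Lambda_{\mathbf x}\|_{\max}\le\varepsilon$.*

*Proof.* Rescale the rows of $\mathbf 1e_1^\top+\tau I$ to obtain an invertible $W$ such that the numbers $a_{ik}=W_{ik}^\nu$ sum to one in each row. Keep $\mathbf z_0$ and put $\mathbf x_i=f_i(\mathbf z_0)^{1/\nu}\sum_{k\ge1}W_{ik}\mathbf z_k$. Here $f_i$ is smooth, lies between two positive constants, and has $\mathbb Ef_i(\mathbf z_0)=1$.

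Apply (4) conditionally on $\mathbf z_0$ and use dominated convergence. All outputs have asymptotically equal tails, and
$$(\Lambda_{\mathbf x})_{ij}=\mathbb E\sum_k (f_ia_{ik})\wedge (f_ja_{jk})\ \longrightarrow\ \mathbb E[f_i\wedge f_j]\qquad(\tau\downarrow0).$$
Partition $\mathbb R$ into nondegenerate intervals $I_S$. Let $f_i$ approximate $\sum_{S\ni i}w_S1_{I_S}/\mathbb P(\mathbf z_0\in I_S)$ in $L^1$ of the Gaussian measure. Then $\mathbb E[f_i\wedge f_j]$ approaches (1). ∎

## 4. Limitations and Extensions

**Constants and Typical Targets.** The constants in our lower bound come from the PCP theorem, and we have not estimated them. The hard targets are highly structured. The dependence found in a particular data set may be much easier to represent.

**Finite Thresholds and Training.** Our statements concern the limiting coefficients $\lambda_{ij}$. A deep spline flow may fit joint exceedances better at a fixed threshold. We also do not show that likelihood maximization finds the flow of Corollary 3.5.

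**Other Mechanisms.** The lower bound does not cover input-dependent scales, dependent base coordinates, or outputs that become large only when several latents do.

## 5. Conclusion

For spline flows with a mean-field base, marginal tail adaptivity extends to pairwise tail dependence with a worst-case error of order $(\log D/D)^{1/3}$, and no smaller order is possible. Within single-jump models, the only way to improve the order is to add heavy latents, and Theorem 3.4 gives their number up to a constant factor. Alternatively, one can keep the base independent and let a light coordinate select the direction of each jump.

## References

- Alon, N. and Klartag, B. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.
- Andoni, A., Charikar, M., Neiman, O., and Nguyen, H. Near linear lower bound for dimension reduction in $\ell_1$. *FOCS*, 2011.
- Ball, K. Isometric embedding in $\ell_p$-spaces. *European J. Combin.*, 1990.
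- Bansal, N. On a generalization of iterated and randomized rounding. *STOC*, 2019.
- Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M., and Vadhan, S. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.
- Boulin, A. and Bücher, A. Structured linear factor models for tail dependence. arXiv:2507.16340, 2025.
- Cooley, D. and Thibaud, E. Decompositions of dependence for high-dimensional extremes. *Biometrika*, 2019.
- Dinur, I. The PCP theorem by gap amplification. *J. ACM*, 2007.
- Durkan, C., Bekasov, A., Murray, I., and Papamakarios, G. Neural spline flows. *NeurIPS*, 2019.
- Embrechts, P., Hofert, M., and Wang, R. Bernoulli and tail-dependence compatibility. *Ann. Appl. Probab.*, 2016.
- Fougères, A.-L., Mercadier, C., and Nolan, J. Dense classes of multivariate extreme value distributions. *J. Multivariate Anal.*, 2013.
- Gissibl, N., Klüppelberg, C., and Otto, M. Tail dependence of recursive max-linear models with regularly varying noise variables. *Econometrics and Statistics*, 2018.
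- Indyk, P. and Szarek, S. Almost-Euclidean subspaces of $\ell_1^N$ via tensor products. *RANDOM*, 2010.
- Jaini, P., Kobyzev, I., Yu, Y., and Brubaker, M. Tails of Lipschitz triangular flows. *ICML*, 2020.
- Janßen, A., Neblung, S., and Stoev, S. Tail-dependence, exceedance sets, and metric embeddings. *Extremes*, 2023.
- Lafon, N., Naveau, P., and Fablet, R. A VAE approach to sample multivariate extremes. arXiv:2306.10987, 2023.
- Laszkiewicz, M., Lederer, J., and Fischer, A. Marginal tail-adaptive normalizing flows. *ICML*, 2022.
- Liang, F., Hodgkinson, L., and Mahoney, M. Fat-tailed variational inference with anisotropic tail adaptive flows. *ICML*, 2022.
- Lovett, S. and Meka, R. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.
- Newman, I. and Rabinovich, Y. On multiplicative $\lambda$-approximations and some geometric applications. *SIAM J. Comput.*, 2013.
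- Regev, O. Entropy-based bounds on dimension reduction in $L_1$. *Israel J. Math.*, 2013.
- Rosenberg, I. Reduction of bivalent maximization to the quadratic case. *Cahiers du CERO*, 1975.

## A. Theory and Proofs

### A.1 Proof of the Overlap Formula

Fix an output and drop its index $i$. Let $\Xi$ be the set of vectors $\pm e_k$ with $k\in K$ and $\nu_k=\alpha$, and put $c_\xi=h(\xi)\vee0$. We first show, using only Condition 1 and $\alpha<\infty$, that
$$\mathbb P\Bigl(\{\mathbf x>s\}\ \triangle\ \bigcup_{\xi\in\Xi}\{c_\xi\langle\xi,\mathbf z\rangle>s\}\Bigr)=o(s^{-\alpha})\qquad(s\to\infty). \tag{4}$$

Fix $\eta\in(0,1/2)$ and $R>1$. By uniform continuity, there is a $\tau\in(0,1)$ such that $|h(y)-h(y')|\le\eta/2$ for all $y,y'\in[-R,R]^K$ with $\|y-y'\|_\infty\le\tau$. Discard the following events for the coordinates in $K$:

- two coordinates exceed $\tau s$ in modulus;
- a coordinate with $\nu_k>\alpha$ exceeds $\tau s$ in modulus;
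- a coordinate exceeds $Rs$ in modulus.

Their total probability is $O(R^{-\alpha}s^{-\alpha})+o(s^{-\alpha})$.

On the remaining event, let $\xi\in\Xi$ maximize $\langle\xi,\mathbf z\rangle$. Homogeneity and Condition 1 give $|\mathbf x-h(\xi)\langle\xi,\mathbf z\rangle|\le\eta s$ for large $s$. Every other $\xi'\in\Xi$ satisfies $c_{\xi'}\langle\xi',\mathbf z\rangle\le\eta s$. The two events in (4) can therefore differ only if $|c_\xi\langle\xi,\mathbf z\rangle-s|\le\eta s$. This has probability $O(\eta s^{-\alpha})$. Letting $\eta\downarrow0$ and $R\to\infty$ proves (4).

By Condition 2, the numbers $a_\xi=c_\xi^\alpha/\sum_{\xi'}c_{\xi'}^\alpha$ form a probability vector. Extend it by zeros to all $2m$ signed heavy coordinates. At $s=F^{-1}(1-p)$, relation (4) and the power tail of $t_\alpha$ give $\mathbb P(c_\xi\langle\xi,\mathbf z\rangle>s)=(a_\xi+o(1))p$.

Let $A_\xi(r)$ be the event that $\langle\xi,\mathbf z\rangle$ exceeds its $(1-r)$-quantile. Up to probability $o(p)$, the exceedance event of output $i$ is $\bigcup_\xi A_\xi(a_{i\xi}p)$. Events with the same $\xi$ are nested. Events with different $\xi$ intersect in probability $O(p^2)$. Hence $\lambda_{ij}=\sum_\xi a_{i\xi}\wedge a_{j\xi}$. In the nonnegative linear case, $c_{e_k}=W_{ik}$ and $c_{-e_k}=0$. ∎

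### A.2 Proof of the Lower Bound

#### Pairwise coefficients simulate Boolean tests

A *variable* is a $\{0,1\}$-valued function on a finite probability space $(\Omega,P)$. A *test* is a Boolean function that reads at most $Q$ members of a given indexed family $V$ of variables. Suppose that each $v\in V$ is replaced by a function $\hat v:[m]\to\{0,1\}$. We then write $\hat\varphi$ for the test $\varphi$ evaluated on the replacements.

**Lemma A.1 (Simulation).** *Given $V$ and a list of $R$ tests, there is a tail dependence matrix $\Lambda$ of size $O_Q(|V|+R)$, with a distinguished index $0$, that has the following property. Suppose that $a$ has $m$ columns and $\|\Lambda-\Lambda(a)\|_{\max}\le\varepsilon$, and put $\pi=a_0$. Then there are replacements $\hat v$ such that*
$$|\mathbb E_\pi\hat\varphi\hat\psi-\mathbb E_P\varphi\psi|=O_Q(\varepsilon)$$
*for all tests $\varphi,\psi$ in the list, including $\varphi=\psi$.*

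*Proof.* Compute each test by a NAND circuit of size $O_Q(1)$, and add the values of all gates to $V$. Let $A_0=\Omega$. For $v\in V$ and $\beta\in\{0,1\}$, let $A_{v\beta}$ consist of $\{v=\beta\}$ and a new private point of mass $1-P(v=\beta)$. All these sets have measure one, so their intersections define a tail dependence matrix $\Lambda$.

Let $\hat v(k)$ be a value $\beta$ that maximizes $a_{v\beta,k}$, and put
$$d_v(k)=\pi_k-\pi_k\wedge(a_{v0,k}\vee a_{v1,k}).$$
We have $x\wedge(y\vee y')\ge x\wedge y+x\wedge y'-y\wedge y'$. The three corresponding entries of $\Lambda$ are $P(v=0)$, $P(v=1)$ and $0$. Summing over $k$ therefore gives $\sum_kd_v(k)\le3\varepsilon$.

If $\hat u(k)=\beta$ and $\hat v(k)=\beta'$, then
$$\pi_k\le\pi_k\wedge a_{u\beta,k}\wedge a_{v\beta',k}+d_u(k)+d_v(k).$$
The triple minima sum to at most $P(u=\beta,v=\beta')+\varepsilon$. To see this, drop $\pi_k$ when $(u,\beta)\ne(v,\beta')$, and drop the repeated term otherwise. Thus
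$$\pi(\hat u=\beta,\hat v=\beta')\le P(u=\beta,v=\beta')+7\varepsilon .$$
The four probabilities on each side sum to one, so
$$|\mathbb E_\pi\hat u\hat v-\mathbb E_Puv|\le21\varepsilon\qquad\text{for all }u,v\in V. \tag{5}$$

Consider a gate with inputs $u,v$ and output $1-g$. The quadratic $3g+uv-2ug-2vg$ (Rosenberg, 1975) vanishes on Boolean arguments with $g=uv$ and is at least one on all others. Its $P$-mean is zero. By (5), the replacements violate the gate with $\pi$-probability $O(\varepsilon)$.

Each test has $O_Q(1)$ gates. Hence $\hat\varphi$ agrees with the replacement of its output gate outside $\pi$-probability $O_Q(\varepsilon)$. Applying (5) to two output gates completes the proof. ∎

The matrix has size linear in the number of tests, yet it controls all pairs of tests. We use this gain below.

#### Decoding the columns

We use the following form of the PCP theorem, known as the existence of PCPs of proximity or assignment testers.

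**Theorem A.2 (Ben-Sasson et al., 2006; Dinur, 2007).** *There are absolute constants $Q_0,\kappa_0,\gamma>0$ with the following property. For every Boolean circuit of size at most $s\ge2$, inputs included, there is a nonempty list of at most $s^{\kappa_0}$ constraints. Each constraint reads at most $Q_0$ bits of the input and of an auxiliary string, and:*

1. *For every accepted input, some auxiliary string satisfies all constraints.*
2. *If an input differs from every accepted input in at least $1/8$ of its positions, then every auxiliary string violates at least a fraction $\gamma$ of the constraints.*

**Lemma A.3 (Decoding).** *There is an absolute integer $\kappa\ge1$ with the following property. Let $Y:\Omega\to[n]$, and let $\mathcal F$ be a nonempty family of Boolean functions on $[n]$. There are $O(|\mathcal F|n^\kappa)$ variables, including $v_f=f(Y)$ for $f\in\mathcal F$, and $O(|\mathcal F|n^\kappa)$ tests that read at most $Q_0$ variables and hold everywhere on $\Omega$. If some replacements violate each test with $\pi$-probability at most $\eta$, then there is a map $\hat Y:[m]\to[n]$ with*
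$$\pi\bigl(\hat v_f\ne f(\hat Y)\bigr)\le\eta/\gamma\qquad\text{for every }f\in\mathcal F.$$

*Proof.* Take a Hadamard code $E:[n]\to\{0,1\}^\ell$ with $2\le\ell\le2n$ and distance $\ell/2$. Add the bits of $E(Y)$ as variables.

For each $f$, a circuit of size $O(n^2)$ accepts exactly the words that consist of some $E(y)$ followed by $\ell$ copies of $f(y)$. Apply Theorem A.2 to this circuit. Choose a satisfying auxiliary string for each $y$, and add the auxiliary bits that are read, as functions of $Y$, to the variables. The tests are the constraints, with all $\ell$ repeated positions read from the single variable $v_f$. This gives the stated counts.

Let $E(\hat Y(k))$ be a codeword nearest to the replaced code bits at column $k$. These bits have distance at least $\ell/4$ from every other codeword. Suppose that $\hat v_f(k)\ne f(\hat Y(k))$. Then the replaced input, of length $2\ell$, has distance at least $\ell/4$ from every accepted word. So column $k$ violates at least a fraction $\gamma$ of the tests for $f$. Averaging over $k\sim\pi$ proves the claim. ∎

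#### A small family of signs

The next lemma is a standard Kashin-type embedding followed by tensoring, as in Indyk and Szarek (2010). We include its short proof.

**Lemma A.4.** *For every $n$ there is a list $\mathcal F$ of $64n$ functions $[n]\to\{\pm1\}$ such that, for all $j\ge1$ and $r\in\mathbb R^{[n]^j}$,*
$$\mathbb E_{f_1,\dots,f_j\in\mathcal F}\,|\langle r,f_1\otimes\dots\otimes f_j\rangle|\ge4^{-j}\|r\|_2 ,$$
*where the $f_l$ are drawn independently and uniformly.*

*Proof.* Let $f$ be a uniform sign vector and let $\|r\|_2=1$. The second moment of $\langle r,f\rangle$ is $1$, and its fourth moment is at most $3$. Hölder's inequality gives $\mathbb E|\langle r,f\rangle|\ge1/\sqrt3$.

Draw $64n$ independent sign vectors. By symmetrization and contraction, the largest amount by which the empirical mean of $|\langle r,f\rangle|$ falls short of its expectation, over all unit $r$, has expected value at most $2\sqrt{n/(64n)}=1/4$. Since $1/\sqrt3-1/4>1/4$, some draw works for $j=1$.

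For $j>1$, let $r_y$ be the slices of $r$ along its first index, and put $g=f_2\otimes\dots\otimes f_j$. The case $j=1$, Jensen's inequality and induction bound the left side below by
$$\tfrac14\,\mathbb E_g\Bigl(\sum_y\langle r_y,g\rangle^2\Bigr)^{1/2}\ge\tfrac14\Bigl(\sum_y\bigl(\mathbb E_g|\langle r_y,g\rangle|\bigr)^2\Bigr)^{1/2}\ge4^{-j}\|r\|_2 .\qquad∎$$

#### The hard block

**Proposition A.5 (Forced Spreading).** *There are absolute constants $c_1>0$, $C_1\ge1$ and $\varepsilon_0\in(0,1/2]$ with the following property. For every $0<\varepsilon\le\varepsilon_0$ and every integer $b\ge1$, there are a number $M\ge c_1b/\varepsilon^2$ and a tail dependence matrix $\Lambda$ of size at most $C_14^b/\varepsilon$ such that*
$$\|\Lambda-\Lambda(a)\|_{\max}\le\varepsilon\quad\Longrightarrow\quad\sum_{k:\,a_{0k}\le2/M}a_{0k}\ge\frac12 .$$

*Proof.* Put $q=\kappa+1$ and $n=\lfloor(\varepsilon_0/\varepsilon)^{1/q}\rfloor$, where $\varepsilon_0$ is fixed below. Let $P$ be uniform on $\Omega=[b]\times[n]^{2q}$, with coordinates $Y_0,Y_1,\dots,Y_{2q}$. Then
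$$M:=|\Omega|=bn^{2q}\ge4^{-q}\varepsilon_0^2\,b/\varepsilon^2.$$

We identify signs with bits. Apply Lemma A.3 to $Y_0$ with all $2^b$ functions $\sigma:[b]\to\{\pm1\}$. Apply it to each of $Y_1,\dots,Y_{2q}$ with the family $\mathcal F$ of Lemma A.4. Further, add all tests of the two forms
$$\sigma(Y_0)\prod_{l=1}^qf_l(Y_l)\qquad\text{and}\qquad\prod_{l=q+1}^{2q}f_l(Y_l),\qquad f_l\in\mathcal F. \tag{6}$$
Each of these reads at most $q+1$ variables. The total number of variables and tests is
$$O\bigl(2^bb^\kappa+n^{\kappa+1}+2^bn^q\bigr)=O(4^bn^q)=O(4^b/\varepsilon).$$
Let $\Lambda$ be the matrix from Lemma A.1, and suppose that $a$ approximates it within $\varepsilon$.

By Lemma A.1, each decoding test is violated with probability $O(\varepsilon)$ under $\pi=a_0$. Lemma A.3 then gives a map $\hat Y=(\hat Y_0,\dots,\hat Y_{2q}):[m]\to\Omega$. Let $\hat P$ be its law under $\pi$, and put $r=\hat P-P$.

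Consider the product of one test of each form in (6). By Lemma A.1, its mean under the replacements is within $O(\varepsilon)$ of its $P$-mean. By Lemma A.3, each of its $2q+1$ factors agrees with its decoded value outside probability $O(\varepsilon)$. Writing $r_y=r(y,\cdot)$, we obtain
$$\Bigl|\sum_{y=1}^b\sigma(y)\,\langle r_y,f_1\otimes\dots\otimes f_{2q}\rangle\Bigr|\le C_2\varepsilon$$
for all $\sigma,f_1,\dots,f_{2q}$. The constant $C_2\ge1$ does not depend on $b$, $n$ or $\varepsilon_0$.

First maximize over $\sigma$, and then average over the $f_l$. Lemma A.4 gives $\sum_y\|r_y\|_2\le16^qC_2\varepsilon$. We now fix $\varepsilon_0=1/(2\cdot16^qC_2)$. By Cauchy–Schwarz,
$$\|r\|_1\le n^q\sum_y\|r_y\|_2\le16^qC_2\,\varepsilon n^q\le\tfrac12 .$$

Let $B=\{\omega:\hat P(\omega)>2/M\}$. On $B$ we have $\hat P\le2r$, and $r$ sums to zero over $\Omega$. Hence $\hat P(B)\le2r(B)\le\|r\|_1\le1/2$. Every column with $\pi_k>2/M$ is decoded into $B$, so these columns carry mass at most $1/2$. ∎

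#### Proof of the lower bound in Theorem 3.4

Suppose that $gC_14^b/\varepsilon\le D$. Form a block-diagonal matrix from $g$ copies of the hard block and an identity block for the remaining coordinates. It belongs to $\mathcal T_D$ by Theorem 2.2. Let $a\in\Delta_m^D$ approximate it within $\varepsilon$.

Take the distinguished vector of copy $l$, set its entries above $2/M$ to zero, and call the result $\rho_l$. By Proposition A.5, each $\rho_l$ has mass at least $1/2$. For $x,y\in[0,2/M]$ we have $xy\le(2/M)(x\wedge y)$. Thus $\langle\rho_l,\rho_{l'}\rangle$ is at most $2/M$ for $l=l'$, and at most $2\varepsilon/M$ otherwise. Therefore
$$\frac{g^2}{4m}\le\Bigl\|\sum_l\rho_l\Bigr\|_2^2\le\frac2M(g+g^2\varepsilon),$$
which gives
$$m\ge\frac{c_1b}{16\,\varepsilon^2}\min\{g,1/\varepsilon\}. \tag{7}$$

It remains to choose $b$ and $g$.

1. If $D\ge8C_1/\varepsilon^2$, take $g=\lceil1/\varepsilon\rceil$ and $b=\lfloor\log_4(D\varepsilon^2/(2C_1))\rfloor\ge1$. Then (7) gives $m=\Omega(\varepsilon^{-3}\log(1+D\varepsilon^2))$.
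2. If $4C_1/\varepsilon\le D<8C_1/\varepsilon^2$, take $b=1$ and $g=\lfloor D\varepsilon/(4C_1)\rfloor\in[1,2/\varepsilon]$. Then $m=\Omega(D/\varepsilon)$, and $D/\varepsilon\ge\Psi$.
3. If $D<4C_1/\varepsilon$, put $\varepsilon'=4C_1/D>\varepsilon$. When $\varepsilon'\le\varepsilon_0$, Case 2 gives $N(D,\varepsilon)\ge N(D,\varepsilon')=\Omega(D^2)$. Otherwise $D$ is bounded by an absolute constant, and $N\ge1$ suffices. ∎

### A.3 Proof of the Upper Bound

#### A rounding lemma

The following partial rounding lemma is in the spirit of Lovett and Meka (2015) and Bansal (2019). We prove it directly, because we need a bound on the number of unrounded coordinates that does not involve their initial number.

**Lemma A.6 (Rounding).** *Let $J$ be finite, $p\in[0,1]^J$ and $\varepsilon>0$. Let $(v_c)$ be finitely many vectors in $\mathbb R^J$ whose supports cover $J$, and put $\sigma_c^2=\sum_Sv_{cS}^2p_S$. There is a $y\in[0,1]^J$ with $\langle v_c,y-p\rangle\le\varepsilon$ for all $c$ and with at most $K$ coordinates in $(0,1)$. Here $K$ may be chosen as either*

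- *(a) $K=6\sum_c\sigma_c^2/\varepsilon^2$, or*
- *(b) $K=2\sum_c\exp(-\theta_c\varepsilon+5\theta_c^2\sigma_c^2)$, for any $\theta_c>0$ with $\theta_c\|v_c\|_\infty\le1/5$.*

*Proof.* Put $U_c(y)=\langle v_c,y-p\rangle$ and $V_c(y)=\sum_Sv_{cS}^2y_S(1-y_S)$. In the two cases, define
$$\Phi_c=\frac{U_c^2+3V_c}{\varepsilon^2}\qquad\text{or}\qquad\Phi_c=\exp\bigl(\theta_c(U_c-\varepsilon)+5\theta_c^2V_c\bigr).$$
Let $y$ minimize $\Phi=\sum_c\Phi_c$ over the compact set $\{y\in[0,1]^J:U_c(y)\le\varepsilon\text{ for all }c\}$. Then $\Phi(y)\le\Phi(p)\le K/2$. A tight constraint $U_c(y)=\varepsilon$ contributes at least one to $\Phi(y)$, so at most $K/2$ constraints are tight.

The Hessian of $\Phi_c$ has the form $G_c-B_c$, with $G_c$ positive semidefinite and $B_c$ diagonal.

- In case (a), $G_c=2v_cv_c^\top/\varepsilon^2$ and $(B_c)_{SS}=6v_{cS}^2/\varepsilon^2$.
- In case (b), $G_c=\Phi_c\,gg^\top$ with $g=\nabla\log\Phi_c$, and $(B_c)_{SS}=10\Phi_c\theta_c^2v_{cS}^2$. Here $|g_S|\le\theta_c|v_{cS}|+5\theta_c^2v_{cS}^2\le2\theta_c|v_{cS}|$.

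In both cases, the sums $G=\sum_cG_c$ and $B=\sum_cB_c$ satisfy $B_{SS}>0$ and $G_{SS}\le\frac25B_{SS}$.

Suppose that $y$ has $F>K$ fractional coordinates, and restrict $G$ and $B$ to them. The directions on these coordinates that are orthogonal to all tight $v_c$ form a subspace of dimension greater than $F/2$. Small steps of either sign in these directions are feasible, so $G-B$ is positive semidefinite on the subspace. Hence the positive semidefinite matrix $B^{-1/2}GB^{-1/2}$ has more than $F/2$ eigenvalues that are at least one. But its trace is at most $2F/5$, a contradiction. ∎

#### Proof of the upper bound in Theorem 3.4

Represent $\Lambda$ as in (1). Giving each set with positive weight its own column, with $a_{iS}=w_S1\{i\in S\}$, reproduces $\Lambda$ exactly. By Carathéodory's theorem for cones, at most $D(D+1)/2$ positive weights are needed. Hence $N(D,\varepsilon)\le D^2$.

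It remains to reach error $4\varepsilon$ with $O(\varepsilon^{-3}\log(1+D\varepsilon^2))$ columns for every $\varepsilon\le1/2$. Replacing $\varepsilon$ by $\varepsilon/4$ then proves the bound.

**Step 1: Rounding the weights.** We will choose $\rho>0$ and units $0<u_S\le\rho/|S|$. Write $w_S=u_S(n_S+p_S)$ with an integer $n_S\ge0$ and $p_S\in[0,1)$. Apply Lemma A.6 to the $2D^2$ vectors $\pm(u_S1\{i,j\in S\})_S$. Since $\sum_Sw_S|S|=\operatorname{tr}\Lambda=D$, we have
$$\sigma_{ij}^2\le\sum_{S\ni i,j}u_Sw_S,\qquad\sum_{i,j}\sigma_{ij}^2\le\sum_Su_Sw_S|S|^2\le\rho D. \tag{8}$$

The new weights $w'_S=u_S(n_S+y_S)$ define, through (1), a matrix $\Lambda'$ with $\|\Lambda'-\Lambda\|_{\max}\le\varepsilon$. In particular, $\sum_Sw'_S|S|\le2D$. Delete the sets with $w'_S=0$. Call a remaining set *exceptional* if $y_S$ is fractional or $u_S=\rho/|S|$. An exceptional set with integral $y_S$ has $w'_S|S|\ge\rho$. So there are at most
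$$K+2D/\rho \tag{9}$$
exceptional sets. Each receives its own column, with entries $w'_S1\{i\in S\}$.

**Step 2: The case $D\varepsilon^2\le1$.** Take $\rho=\varepsilon$ and $u_S=\varepsilon/|S|$, so that every set is exceptional. Part (a) and (8) give $K\le12D/\varepsilon$. By (9), we reproduce $\Lambda'$ with at most $14D/\varepsilon$ columns, which is of the required order. Continue with Step 5.

**Step 3: The case $D\varepsilon^2>1$.** Put
$$L=1+\log(D\varepsilon^2),\quad m_0=\frac L{\varepsilon^3},\quad\delta=\frac{\varepsilon^2}{40L},\quad\rho=\frac D{m_0},\quad u_S=\delta\wedge\frac\rho{|S|}.$$
Since $L/\varepsilon\ge L+1/\varepsilon-1\ge L+\log(1/\varepsilon)\ge\frac12\log D$, we have
$$\varepsilon/\delta\ge20\log D. \tag{10}$$

Use part (b) with $\theta_{ij}=\min\{\varepsilon/(10\sigma_{ij}^2),\,1/(5\delta)\}$, where $\varepsilon/0=\infty$. Each summand in $K$ is at most
$$e^{-\theta_{ij}\varepsilon/2}\le e^{-\varepsilon^2/(20\sigma_{ij}^2)}+e^{-\varepsilon/(10\delta)} .$$
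The last term is at most $D^{-2}$ by (10). By (8), $\sigma_{ij}^2\le\delta\le\varepsilon^2/20$, and the function $x^{-1}e^{-\varepsilon^2/(20x)}$ increases on $(0,\varepsilon^2/20]$. Consequently,
$$\sum_{i,j}e^{-\varepsilon^2/(20\sigma_{ij}^2)}\le\frac{\rho D}{\delta}\,e^{-2L}=\frac{40}{e^2\varepsilon^3}\le6m_0 .$$
Thus $K\le4(6m_0+1)\le28m_0$. By (9), there are at most $30m_0$ exceptional sets.

**Step 4: Sharing columns.** The weight of every non-exceptional set is a multiple of $\delta$. Cut these sets into *pieces* of weight $\delta$. Each index $i$ lies in at most $2/\delta$ pieces. Assign the pieces independently and uniformly to
$$H=\lceil8e/(\delta\varepsilon)\rceil=O(m_0)$$
new columns. In such a column $k$, let $a_{ik}$ be $\delta$ times the number of its pieces that contain $i$.

Fix $i\ne j$. The exceptional columns and the pieces that contain both indices contribute exactly $\lambda'_{ij}$ to $\sum_ka_{ik}\wedge a_{jk}$. Let $X$ count the pieces that contain $i$ but not $j$ and share a column with a piece that contains $j$ but not $i$. The remaining contribution lies in $[0,\delta X]$.

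Condition on the positions of the pieces that contain $j$. Then $X$ is binomial with mean at most $4/(\delta^2H)\le\varepsilon/(2e\delta)$. Chernoff's bound and (10) give
$$\mathbb P(\delta X\ge\varepsilon)\le2^{-\varepsilon/\delta}\le D^{-13}.$$
By a union bound, some assignment has all overlaps within $\varepsilon$ of $\Lambda'$. It uses $O(m_0)=O(\varepsilon^{-3}\log(1+D\varepsilon^2))$ columns.

**Step 5: Normalizing.** In both cases, the vector $a_i$ has total mass $\lambda'_{ii}\in[1-\varepsilon,1+\varepsilon]$. Dividing by this mass moves it by at most $\varepsilon$ in $\ell_1$. Each overlap therefore changes by at most $2\varepsilon$, and the resulting probability vectors satisfy $\|\Lambda-\Lambda(a)\|_{\max}\le4\varepsilon$. ∎
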